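# A SHARP REDUCTION TO GAUSSIAN NOISE FOR HIGH-DIMENSIONAL CHANGE DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Concentration bounds for a feature average contain a covariance term and an envelope term. We show that these two quantities control every decision problem about its mean. Given $n$ independent vectors of unknown law, with mean $\theta$, covariance at most $VI$ and norm at most $R$, a polynomial-time procedure returns a vector within total variation $2\delta$ of $N(\theta,\sigma^2I)$, where

$$\sigma^2=(1+\epsilon)V/n+O\{\epsilon^{-2}R^2\log(n/\delta)/n^2\}.$$

The dimension does not enter. Lower bounds show that the leading constant, the envelope term and its logarithm are all necessary. When $R^2/V$ is proportional to the dimension $q$, the reduction is asymptotically lossless for $n\gg q\log q$, including a range where the sample mean can be far from Gaussian. The construction rests on a scalar multiplier obtained by stopping Brownian motion on a cone. Under absolute regularity, the mixing lag enters only the envelope term. For cubic change detection, the reduction calibrates every statistic and, for long windows, gives polynomially weaker signal conditions for localization without thinning.

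## 1 INTRODUCTION

Inference is unusually complete when the noise is white and Gaussian. Any null distribution can be simulated, one observation can be split into independent copies, and optimal algorithms are known for many signal structures. Features of a dependent sequence have none of these properties. Their coordinates are correlated and skewed, and their long-run covariance is unknown. Each statistic therefore receives its own analysis.

Cubic change detection shows the cost. Anonymous (2027), the starting point of this paper, bounds the operator norm of an unfolded cubic contrast under absolute regularity. The bound has a leading covariance term and a smaller envelope term, but it concerns one norm. To calibrate a general statistic and refine the location, that paper thins the sequence, losing a logarithmic factor in both sample size and resolution. It leaves inference from nearby dependent observations open. We ask whether covariance and envelope bounds already suffice for every statistic, loss and algorithm.

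They do, because the data can be converted into a Gaussian observation with the same mean. We multiply each vector by a random scalar and add Gaussian noise whose covariance depends on the data. For a suitable multiplier law, the unknown covariance and all higher cumulants cancel. The result is close to $N(\theta,\sigma^2I)$ in total variation, so any procedure for the Gaussian model can be run on it unchanged. We also determine the smallest achievable $\sigma$.

Dependence enters through block averages. Their covariance sets the leading noise level, and their length affects only the envelope term. Averages over windows of a mixing sequence thus become an independent Gaussian change-point sequence. In the dense cubic model of Anonymous (2027), this lowers the certified jump size from $d^{-1/2}$ to $d^{-3/4}$, up to logarithms.

### 1.1 Related work

Gaussian approximation studies the sample mean itself. In dimension $q$, a general central limit theorem requires $q^2/n\to0$ (Portnoy, 1986), and the bound of Bentkus (2003) for convex sets has order $q^{7/4}/\sqrt n$ under standard moment conditions. Rectangles permit much larger dimensions (Chernozhukov et al., 2017). De and Kunisky (2026) study when sums of tensors can be efficiently distinguished from Gaussian ones. These results compare the mean with a Gaussian of matching, usually unknown, covariance. We change the statistic and obtain a known covariance, for all Borel sets, at nearly linear dimension.

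Our result bounds a deficiency in the sense of Le Cam (1986). The closest efficient reductions that we know are those of Brennan and Bresler (2020) and Lou et al. (2024), which start from specified families of noise laws. Here the noise law is an unknown nuisance. For mixing data, Ziemann et al. (2024) move the mixing time into higher-order terms for square loss, and Deb and Mukherjee (2024) recover independent-sample rates for several empirical processes. Luo et al. (2026) study changes in general moments.

Several ingredients have precedents. Subtracting an estimated covariance from injected noise is used in stochastic-gradient sampling (Vollmer et al., 2016). A Poisson product estimates an exponential without bias (Beskos et al., 2006), and event-driven samplers can preserve a target using noisy gradients (Bierkens et al., 2019). Bootstrap multipliers match finitely many moments (Mammen, 1993). Brownian embeddings yield high-dimensional limit theorems (Eldan et al., 2020). Random sample sizes give exact pivots for normal and Bernoulli data (Stein, 1945; Huber, 2017). To our knowledge, the multiplier below, the reduction and its optimality are new.

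## 2 Multipliers and covariance completion

Throughout, $0<\epsilon,\delta\le1/4$. The letters $c,C$ denote absolute constants unless stated otherwise, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. Total variation is $\sup_E|P(E)-Q(E)|$.

Suppose an observation $x$ contributes $Ux$ to a sum and removes $Kxx^\top$ from the covariance of added Gaussian noise. At a dual vector $t$, this multiplies the moment generating function by $e^{zU-Kz^2/2}$, where $z=\langle t,x\rangle$. Only the mean of $x$ will matter if

$$\mathbb E\,e^{zU-Kz^2/2}=1+z\qquad\text{for }z\text{ near zero}. \tag{1}$$

The choice $(U,K)=(1,1)$ gives $1+z-z^3/3+\cdots$. A rare second branch can cancel the entire remainder while keeping $\mathbb EK$ close to one.

Let $B$ be standard Brownian motion, and define

$$T=\inf\{t\ge0:|B_{1+t}|\le t\},\qquad \varsigma=\operatorname{sgn}B_1.$$

For absolute constants $c_0,C_0$, put $a=c_0\epsilon$ and $\pi=C_0a^3$. Let $\mathcal L_a$ be the density of $N(a,1-a^2)$ relative to $N(0,1)$, and set

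$$\varphi(y)=1+ay-(1-\pi)\mathcal L_a(y),\qquad \omega=\pi^{-1}\mathbb E[\varphi(B_1)\mid\varsigma,T]. \tag{2}$$

With probability $1-\pi$, take $(U,K)=(1,1)$. Otherwise draw $(\varsigma,T)$ from its law reweighted by $\omega$, and take

$$(U,K)=\big(\varsigma T/a,\ (1+T)/a^2\big).$$

Given a cutoff $M$, write $(\bar U,\bar K)=(U,K)\mathbf 1\{K\le M\}$.

**Lemma 2.1 (A positive multiplier reproduces a derivative).** *For suitable $c_0,C_0$, we have $\pi\le1$, $1/2\le\omega\le3/2$ and $\mathbb E\omega=1$. Moreover,*

$$\mathbb E(e^{\lambda K}-1)\le(1+\epsilon/16)\lambda,\qquad 0\le\lambda\le a^2/8. \tag{3}$$

*Let $M\ge a^{-2}$, and let a continuous $\psi:\mathbb R\times[0,M]\to[0,1]$ satisfy $\psi(u,k)=\mathbb E\psi(u+B_{M-k},M)$. Then, for an absolute $C_*\ge1$,*

$$\big|\mathbb E\psi(\bar U,\bar K)-\psi(0,0)-\partial_u\psi(0,0)\big|\le C_*e^{-a^2M/4}. \tag{4}$$

The function $\varphi$ takes negative values, so it cannot reweight $B_1$ directly. The cone repairs this. Conditional on where the path meets the cone, $B_1$ has uniformly bounded exponential moments, and the conditional average of $\varphi$ is positive. Appendix A gives the proof.

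The procedure takes vectors $X_1,\dots,X_n$ of norm at most $R$ and a target noise level $\sigma$. Set

$$n_0=\lceil\epsilon n/20\rceil,\qquad \nu=(1-\epsilon/8)n,\qquad s=\sigma\nu,$$

$$M=4a^{-2}\log(C_*n/\delta),\qquad b=(1-\epsilon/16)s^2-8MR^2.$$

1. Permute the observations uniformly. Let $\widehat\theta$ average the first $n_0$. Subtract $\widehat\theta$ from the others to obtain $x_1,\dots,x_{n-n_0}$.

2. Draw independent multipliers $(\bar U_i,\bar K_i)$ and the arrival times $t_i$ of a unit-rate Poisson process. Form
$$S_t=\sum_{t_i\le t}\bar U_ix_i,\qquad A_t=\sum_{t_i\le t}\bar K_ix_ix_i^\top.$$
Stop at $\tau=\min\{\nu,\ t_{n-n_0},\ \inf\{t:\|A_t\|>b\}\}$.

3. Draw $W\sim N(0,I)$ and return
$$Y=\widehat\theta+\frac{S_\tau+(s^2I-A_\tau)^{1/2}W}{\tau},\qquad \widehat\sigma=\frac s\tau. \tag{5}$$

Each jump of $A_t$ has norm at most $4MR^2$, so the square root exists when $b\ge0$. Given $B_1$, the time $T$ is inverse Gaussian, and $\omega$ is a ratio of scalar Gaussian integrals. Rejection sampling therefore produces a multiplier in constant expected time. The procedure uses $O(nq^2+q^3\log n)$ real arithmetic operations in dimension $q$.

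## 3 From two moment bounds to a Gaussian observation

Let $X_1,\dots,X_n\in\mathbb R^q$ be independent with $|X_i|\le R$. Their laws may differ. Write

$$\theta=\frac1n\sum_i\mathbb EX_i,\qquad \Delta^2=\frac1n\sum_i|\mathbb EX_i-\theta|^2,\qquad \Lambda=\log(n/\delta).$$

A common mean gives $\Delta=0$.

**Theorem 3.1 (Reduction to white Gaussian noise).** *Suppose $n\ge C\epsilon^{-2}\Lambda$ and, for some $V\ge0$,*

$$\sigma^2\ge(1+\epsilon)\frac Vn+\frac{CR^2\Lambda}{\epsilon^2n^2}. \tag{6}$$

*Whatever the covariances of the observations,*

$$d_{\rm TV}\Big(\frac{Y-\theta}{\widehat\sigma},\,N(0,I)\Big)\le\delta+\frac{9\Delta}{\sigma\sqrt{\epsilon n}}. \tag{7}$$

*If also $n^{-1}\sum_i\mathbb E(X_i-\theta)(X_i-\theta)^\top\preceq VI$, then $\widehat\sigma=\sigma$ with probability at least $1-\delta$. Consequently,*

$$d_{\rm TV}\big(Y,\,N(\theta,\sigma^2I)\big)\le2\delta+\frac{9\Delta}{\sigma\sqrt{\epsilon n}}. \tag{8}$$

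The first conclusion is a pivot that needs no covariance bound. If $V$ is chosen too small, the procedure stops early and reports a larger $\widehat\sigma$, and the pivot remains valid. The second conclusion identifies the noise level. A linear change of coordinates gives the same result for a known nonspherical covariance bound.

The proof avoids Fourier inversion, which would introduce the dimension. Fix a set $E$, and let $F(y,A)$ be its probability under $N(y,s^2I-A)$. Along one observation $x$, the function $F(y+ux,A+kxx^\top)$ satisfies the hypothesis of Lemma 2.1. Its expected jump is therefore $\langle x,\nabla_yF\rangle$, up to an exponentially small error. This is linear in $x$, so subtracting the mean drift cancels it. Appendix B gives the details.

For $\Theta\subseteq\{|\theta|\le R/2\}$ and any loss with values in $[0,1]$, let $\mathcal R_G(v)$ be the minimax risk from one observation $N(\theta,vI)$. Let $\mathcal R_n$ be the minimax risk from $n$ iid observations, over all laws with mean in $\Theta$, covariance at most $VI$ and norm at most $R$. Both risks allow randomized procedures.

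**Corollary 3.2 (Gaussian noise is least favorable for every loss).** *Under the conditions on $n$ and $\sigma$ in Theorem 3.1,*

$$\mathcal R_n\le\mathcal R_G(\sigma^2)+2\delta.$$

*If $R\ge2\sqrt V(\sqrt q+\sqrt{2\Lambda})$, then also $\mathcal R_n\ge\mathcal R_G(V/n)-\delta$.*

When $R^2\Lambda=o(nV)$ and $\Lambda=o(n)$, the two Gaussian variances can be taken to have ratio tending to one. The set $\Theta$ is arbitrary: it may encode sparsity, low rank or a shape constraint. The transfer also preserves polynomial running time.

## 4 The smallest attainable noise level

Let $\sigma_*$ be the infimum of all $\sigma$ for which some Markov kernel maps $n$ iid observations to within total variation $1/4$ of $N(\theta,\sigma^2I)$. The kernel must work for every law on $\{x\in\mathbb R^q:|x|\le R\}$ with covariance at most $VI$, where $\theta$ is the mean of that law. Its running time is unrestricted.

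**Theorem 4.1 (Both terms and the leading constant are necessary).** *For $n$ above an absolute constant and $1\le R^2/V\le\min\{q,n^{3/2}\}$,*

$$\sigma_*^2\asymp\frac Vn+\frac{R^2\log n}{n^2}, \tag{9}$$

*with absolute constants. If, within this range, $R^2/V\to\infty$ and $R^2\log n/(nV)\to0$, then $n\sigma_*^2/V\to1$.*

In particular, when $R^2=qV$, the boundary for a reduction with $\sigma^2=O(V/n)$ is $n\asymp q\log q$.

The logarithm has a simple source. Suppose each coordinate either has a rare atom at $R$ or has none. Failing to observe the atom is weak evidence that it is absent. A Gaussian observation gives stronger evidence in its most negative coordinates, unless its variance is inflated. No transformation can create that evidence. Appendix C proves this comparison.

## 5 Temporal dependence and cubic changes

Let $\beta(k)$ be the absolute-regularity coefficient: the largest total variation distance between the joint law of a past and a future at lag $k$ and the product of their laws. We do not assume stationarity.

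### 5.1 An independent Gaussian change-point sequence

Partition a sequence with $|X_i|\le R$ into $J$ windows of length $w$, so that $n=Jw$. Fix a lag $g\ge1$ and put $\ell=\lceil g/\epsilon\rceil$. In each window, form $\lfloor w/(\ell+g)\rfloor$ blocks of length $\ell$, each followed by $g$ unused indices. Apply (5) to the block averages, separately in each window.

Write $\theta_j$ for the average of $\mathbb EX_i$ over the used indices of window $j$. Let $\kappa_j$ be the diameter of the set of means in that window. Thus $\kappa_j=0$ unless the window contains a change.

**Theorem 5.1 (The mixing lag enters only the envelope term).** *Let $\Lambda=\log(w/\delta)$, $w\ge Cg\epsilon^{-3}\Lambda$, $V>0$, and*

$$\sigma^2\ge(1+9\epsilon)\frac Vw+\frac{Cg^2R^2\Lambda}{\epsilon^4w^2}. \tag{10}$$

*If every $\kappa_j=0$, the vectors $(Y_j-\theta_j)/\widehat\sigma_j$ are jointly within total variation $J\delta+n\beta(g)$ of independent standard Gaussians.*

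*For arbitrary $\kappa_j$, suppose each block sum has covariance at most $\ell VI$. Then $(Y_j,\widehat\sigma_j)_{j\le J}$ is within total variation*

$$2J\delta+n\beta(g)+\frac C\epsilon\sqrt{\frac gV}\sum_j\kappa_j \tag{11}$$

*of $(\theta_j+\sigma W_j,\sigma)_{j\le J}$, where the $W_j$ are independent standard Gaussians.*

Under geometric mixing, $g$ is logarithmic. The procedure uses all but a fraction $2\epsilon$ of the observations and does not know the change locations. For small jumps, any Gaussian segmentation method therefore keeps its guarantees at the resolution of the windows.

### 5.2 Calibration, retained jump and localization

We now use the model of Anonymous (2027). Observations $Z_1,\dots,Z_n\in[-1,1]^d$ have density $f_0$ through time $\eta$ and $f_1$ afterward, relative to the uniform law $\mu$. Assume $f_0,f_1\le L$ and $\beta(k)\le B_0e^{-\gamma k}$, with $B_0\ge1$. Both segments have length at least $3h$.

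Put $p=d+1$. The symmetric tensor $H_3(z)\in\mathbb R^{p\times p\times p}$ has the normalized Legendre products of degree at most three as its coordinates in an orthonormal basis. It satisfies $\|H_3\|_F\le3\sqrt3\,p^{3/2}$. Define

$$D=\mathbb E_{f_1}H_3-\mathbb E_{f_0}H_3,\qquad \kappa=\|D\|_F.$$

Let $\tau_r(D)$ be the Frobenius error of the best rank-$r$ approximation to the unfolding $D_{(1)}\in\mathbb R^{p\times p^2}$.

Apply Section 5.1 to the single window $X_i=H_3(Z_{n-h+i})-H_3(Z_i)$, $1\le i\le h$. Take $\epsilon=1/4$, $g=\lceil\gamma^{-1}\log(2B_0h/\delta)\rceil$ and

$$\sigma^2=C'\left\{\frac1h+\frac{p^3\log^3(h/\delta)}{h^2}\right\}. \tag{12}$$

Here $C'$ depends only on $L,B_0,\gamma$. The constant $C''$ below may also depend on $\delta$ and the test level $\alpha$.

**Theorem 5.2 (Cubic inference without thinning).** *Suppose $h\ge C'\log^2(h/\delta)$.*

1. *The tensor $(Y-D)/\widehat\sigma$ is within total variation $3\delta$ of a tensor $W$ with iid standard normal entries. Under $D=0$, every statistic of $Y/\widehat\sigma$ is therefore calibrated, up to $3\delta$, by its law at $W$. This conclusion does not use the density bound.*

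2. *If $\kappa^2\ge C''\sigma^2p^{3/2}$, the level-$\alpha$ chi-squared test based on $\|Y\|_F^2/\widehat\sigma^2$ has power at least $1-5\delta$.*

3. *If $r\le\sqrt p$, $\tau_r(D)^2\le\kappa^2/12$ and $\kappa^2\ge C''r\sigma^2p^{3/2}$, a polynomial-time procedure returns a unit tensor $\widehat D$ and a location $\widehat\eta$ such that, with probability at least $1-7\delta$,*
$$\langle D,\widehat D\rangle\ge\kappa/\sqrt2,\qquad |\widehat\eta-\eta|\le C''/\kappa^2.$$

Once the noise is white, the spectral step is the standard unfolding argument for Gaussian tensors (Zhang and Xia, 2018). For $h\gtrsim p^3\log^3h$, the third conclusion needs $h\kappa^2\gtrsim rp^{3/2}$. The dependent bound of Anonymous (2027) needs $h\kappa^2\gtrsim rp^2$ times a logarithm, and its thinned localization radius has order $\kappa^{-2}\log n$.

The dense model of that paper has $h\asymp d^3$ and $\tau_1(D)=O(\kappa/\sqrt d)$. It is analyzed there at $\kappa=d^{-1/2}\log^{3/4}d$. Theorem 5.2 applies down to $\kappa\asymp d^{-3/4}\log^{3/2}d$.

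## 6 Discussion

Covariance and envelope bounds determine how much white noise can stand in for an unknown sampling error. The replacement holds in total variation, so it serves calibration, estimation and computation together. Its leading variance is the covariance bound itself.

The reduction has limits. It is randomized, and it raises the noise in every direction to the specified level. The envelope term dominates for short windows: when $h\ll p^{5/2}$, the direct unfolding bound of Anonymous (2027) is stronger than Theorem 5.2. Theorem 4.1 shows that this term is necessary over the full moment class. We have not determined whether the special structure of cubic features permits a smaller one.

## A The cone multiplier

This appendix proves Lemma 2.1. We establish positivity first, then the moment bound and the reproducing identity.

### A.1 Positivity

Given $|B_1|=y$, the variable $T$ is the first passage time to $y$ of a Brownian motion with unit drift. Its density is $y(2\pi_{\!\circ} t^3)^{-1/2}e^{-(y-t)^2/(2t)}$, where $\pi_{\!\circ}$ is the circle constant. Hence, given $\varsigma$ and $T=t$, the density of $|B_1|$ is proportional to

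$$y\,e^{y-y^2/2}\,e^{-y^2/(2t)},\qquad y>0.$$

The last factor is decreasing in $y$. This law is thus stochastically smaller than the law proportional to $ye^{y-y^2/2}$, which does not depend on $t$. Also, $T>t$ implies $|B_{1+t}|>t$. These two observations give

$$\mathbb E[e^{2|B_1|}\mid\varsigma,T]\le C_1,\qquad \mathbb P(T>t)\le2e^{-t^2/(2+2t)}\le4e^{-t/2}. \tag{13}$$

Next,

$$\log\mathcal L_a(y)=-\tfrac12\log(1-a^2)+\frac{2ay-a^2-a^2y^2}{2(1-a^2)}.$$

Its expansion in $a$ begins $ay-a^2y^2/2$. The first two derivatives of $\mathcal L_a(y)$ at $a=0$ are therefore $y$ and $0$. For $a\le1/2$, we have $\mathcal L_a(y)\le Ce^{|y|}$, and the third derivative is $\mathcal L_a(y)$ times a polynomial in $y$ of degree at most six with bounded coefficients. Taylor's theorem gives

$$|\mathcal L_a(y)-1-ay|\le C_2a^3e^{2|y|}.$$

By (2),

$$\frac{\varphi(y)}\pi-1=ay-\frac{1-\pi}\pi\{\mathcal L_a(y)-1-ay\}.$$

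Choose $C_0=4C_1C_2$, then $c_0$ so small that $a\le1/(4C_1)$ and $\pi\le1$. Equation (13) yields $|\omega-1|\le C_1(a+C_2/C_0)\le1/2$. Finally, $\mathbb E\varphi(B_1)=\pi$, so $\mathbb E\omega=1$.

### A.2 The variance cost

Let $0\le\lambda\le a^2/8$. The first branch contributes at most $e^\lambda-1\le\lambda(1+\lambda)$ to (3). By convexity in $\lambda$ and (13), the second contributes at most

$$\frac32\pi\,\frac{8\lambda}{a^2}\,\mathbb Ee^{(1+T)/8}\le Ca\lambda.$$

Reducing $c_0$ if necessary proves (3).

### A.3 The reproducing identity

Put $m=a^2M\ge1$ and $\zeta=1+T$. The process $\Psi_t=\psi(B_t/a,t/a^2)$ is a bounded martingale on $[0,m]$. Differentiating the Gaussian density in its mean, and using the definition of $\mathcal L_a$, give

$$\mathbb E[\Psi_1(1+aB_1)]=\psi(0,0)+\partial_u\psi(0,0),\qquad \mathbb E[\Psi_1\mathcal L_a(B_1)]=\psi(1,1).$$

Optional stopping after time one now yields

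$$\psi(0,0)+\partial_u\psi(0,0)=(1-\pi)\psi(1,1)+\mathbb E[\varphi(B_1)\Psi_{\zeta\wedge m}].$$

The path keeps its sign between times $1$ and $\zeta$, so $B_\zeta=\varsigma T$. On $\{\zeta\le m\}$, the variable $\Psi_\zeta$ is thus a function of $(\varsigma,T)$, and $\varphi(B_1)$ may be replaced by $\pi\omega$. The first term and the contribution of this event together equal $\mathbb E[\psi(U,K);K\le M]$.

The error in (4) is consequently at most

$$\mathbb E[|\varphi(B_1)|;\zeta>m]+\tfrac32\mathbb P(\zeta>m).$$

Since $\mathbb E\varphi(B_1)^2\le C$, Cauchy–Schwarz and (13) bound this by $C_*e^{-m/4}$. □

## B The Gaussian reduction

### B.1 The pivot

We prove (7). A sufficiently large constant in (6) ensures $b>0$. Fix a Borel set $E$ and define

$$F(y,A)=N(y,s^2I-A)(E),\qquad y_t=S_t-t(\theta-\widehat\theta).$$

Up to and including time $\tau$, we have $s^2I-A_t\succeq4MR^2I$. Thus $F$ is smooth, with bounded gradient in $y$, along the whole path. By (5),

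$$\mathbb P\{\tau(Y-\theta)\in E\}=\mathbb EF(y_\tau,A_\tau).$$

The target probability is $F(0,0)$.

Suppose $\|A\|\le b$ and $|x|\le2R$. Independent Gaussian covariances add, so $\psi(u,k)=F(y+ux,A+kxx^\top)$ satisfies the hypothesis of (4). Our choice of $M$ gives

$$\big|\mathbb EF(y+\bar Ux,A+\bar Kxx^\top)-F(y,A)-\langle x,\nabla_yF(y,A)\rangle\big|\le\delta/n. \tag{14}$$

Reveal the pilot at time zero, and reveal each later index, value and multiplier at its arrival time. Let $\bar\theta_t$ be the average of $\mathbb EX_i$ over the indices still unrevealed. Conditional on the past, the next vector $x_i$ has mean $\bar\theta_t-\widehat\theta$. Between arrivals, $y_t$ has velocity $-(\theta-\widehat\theta)$. The compensation formula for the Poisson process and (14) give

$$|\mathbb EF(y_\tau,A_\tau)-F(0,0)|\le\frac{\nu\delta}n+\mathbb E\int_0^\tau\big|\langle\bar\theta_t-\theta,\nabla_yF(y_t,A_t)\rangle\big|\,dt.$$

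For a common mean, the integral vanishes.

In general, $s^2I-A_t\succeq(\epsilon s^2/16)I$ before $\tau$, so $|\nabla_yF|\le4/(s\sqrt\epsilon)$. When $k$ indices remain, they form a uniform subset, and their average mean is within $\Delta/\sqrt k$ of $\theta$ in $L^2$. The holding time of that state has mean one and is independent of the permutation. The expected integral is therefore at most

$$\frac4{s\sqrt\epsilon}\sum_{k=1}^n\frac\Delta{\sqrt k}\le\frac{8\Delta\sqrt n}{s\sqrt\epsilon}\le\frac{9\Delta}{\sigma\sqrt{\epsilon n}}.$$

Taking the supremum over $E$ and rescaling by $s$ proves (7). □

### B.2 The procedure reaches its horizon

Assume the second-moment bound. We show that $\tau=\nu$ outside three events, each of probability at most $\delta/3$.

First, $n-n_0\ge(1-\epsilon/16)n$. A Poisson tail bound gives $\mathbb P(t_{n-n_0}\le\nu)\le e^{-c\epsilon^2n}\le\delta/3$.

Second, $\mathbb E|\widehat\theta-\theta|^2\le R^2/n_0$, and replacing one pilot draw changes $\widehat\theta$ by at most $2R/n_0$. The bounded-differences inequality for draws without replacement gives, with probability at least $1-\delta/3$,

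$$n|\widehat\theta-\theta|^2\le CR^2\Lambda/\epsilon.$$

Condition on the permutation and such a pilot. The $x_i$ are then independent. Enlarging the sum to all $n$ marginal laws, with $\widehat\theta$ held fixed, shows that

$$\sum_i\mathbb Ex_ix_i^\top\preceq v^2I,\qquad v^2=nV+CR^2\Lambda/\epsilon.$$

Third, let $A=\sum_{i\le n-n_0}\bar K_ix_ix_i^\top$ and $\lambda=a^2/(32R^2)$. For $x\ne0$,

$$e^{\lambda\bar Kxx^\top}-I=(e^{\lambda\bar K|x|^2}-1)\,xx^\top/|x|^2.$$

Equation (3) and $\log(I+G)\preceq G$ imply

$$\sum_i\log\mathbb Ee^{\lambda\bar K_ix_ix_i^\top}\preceq Q:=(1+\epsilon/16)\lambda\sum_i\mathbb Ex_ix_i^\top.$$

For independent symmetric matrices $G_i$, Lemma 3.4 of Tropp (2012) states that $\mathbb E\operatorname{tr}e^{\sum G_i}\le\operatorname{tr}e^{\sum\log\mathbb Ee^{G_i}}$. Since $\operatorname{tr}Q\le n$,

$$\mathbb E\operatorname{tr}(e^{\lambda A}-I)\le\operatorname{tr}(e^Q-I)\le ne^{\|Q\|}.$$

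Markov's inequality gives, with probability at least $1-\delta/3$,

$$\|A\|\le(1+\epsilon/16)v^2+\lambda^{-1}\log(6n/\delta).$$

This is at most $b$. Indeed, $(1-\epsilon/16)(1-\epsilon/8)^2(1+\epsilon)\ge1+\epsilon/16$ handles the term $nV$. All other terms, including $8MR^2$, are $O(R^2\Lambda/\epsilon^2)$ and are covered by (6).

Since $A_t\preceq A$, we conclude that $\widehat\sigma=\sigma$ with probability at least $1-\delta$. On that event, $Y=\theta+\sigma(Y-\theta)/\widehat\sigma$. Thus (7) implies (8). □

### B.3 Minimax risks

*Proof of Corollary 3.2.* For the upper bound, apply a Gaussian procedure to $Y$ and use (8).

For the lower bound, take $X_i=\theta+\xi_i$, where $\xi_i$ is $N(0,VI)$ conditioned on $|\xi_i|\le R/2$. Spherical symmetry gives mean $\theta$ and covariance at most $VI$. Gaussian norm concentration puts this sample within total variation $\delta$ of the unconditioned sample. The latter has sufficient statistic $N(\theta,VI/n)$. □

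## C Lower bounds on the noise level

The upper bounds in Theorem 4.1 follow from Theorem 3.1 with $\delta=1/8$. For the lower bounds, fix a kernel attaining level $\sigma$, denote its output by $Y$, and put $\rho=R^2/V$. Let $\Phi$ be the standard normal distribution function.

### C.1 The covariance term

Take the two laws on $\{\pm\sqrt Ve_1\}$ with means $\pm\frac18\sqrt{V/n}\,e_1$. Pinsker's inequality puts their $n$-fold products within total variation $1/4$. Their Gaussian targets must then be within $3/4$, which forces $\sigma^2\ge cV/n$.

For the leading constant, suppose $\rho\to\infty$ and $\sigma^2\le(1-\epsilon)V/n$ along a subsequence, with $\epsilon$ fixed. Fix $k$; eventually $k\le\rho\le q$. Give the first $k$ coordinates independent values $\pm\sqrt V$, with means $\chi_i\sqrt{V/n}$ for independent uniform signs $\chi_i$. Set the other coordinates to zero.

The signs remain independent given the data. Hence the number guessed correctly by any rule is stochastically at most the number guessed correctly by coordinatewise majority. The latter is binomial, with success probability tending to $\Phi(1)$.

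Under the Gaussian target, the signs of $Y$ are correct independently, each with probability at least $\Phi((1-\epsilon)^{-1/2})>\Phi(1)$. For large $k$, a threshold on the number of correct signs separates the two joint laws by more than $1/4$. This contradiction gives $\liminf n\sigma_*^2/V\ge1$.

### C.2 The envelope term

We may assume that $n$ is large and $\rho\ge\sqrt n$. Otherwise the second term of (9) is at most a constant times the first. Set

$$k=2\lfloor\rho/2\rfloor,\qquad j=\tfrac1{120}\min\{1,n/\rho\}.$$

Choose a uniform subset $S\subset\{1,\dots,k\}$ of size $k/2$. Put mass $j/n$ at $Re_i$ for each $i\in S$, and put the remaining mass at zero. This is a probability law with covariance at most $(jR^2/n)I\preceq VI$. Its mean is $(jR/n)\mathbf 1_S$.

Define $z$ by $k\Phi(-z)=j^{-2}$. Since $\sqrt n\le\rho\le n^{3/2}$, we have $kj^2\ge c\sqrt n$, and hence $z\ge c\sqrt{\log n}$. Consider

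$$\mathcal I=\{i\le k:Y_i\le-z\sigma\},\qquad \Xi=|\mathcal I\setminus S|-|\mathcal I\cap S|.$$

**Under the kernel.** Let $O$ be the set of indices whose atoms were observed. Since $\mathbb E|O|\le kj/2$, we have $|O|\le5kj$ with probability at least $0.9$.

Given the data and $Y$, the set $S\setminus O$ is uniform among the subsets of the unobserved indices of the required size. An unobserved index in $\mathcal I$ contributes conditional mean $|O|/(k-|O|)\le2|O|/k$ to $\Xi$. An observed index contributes $-1$. Sampling without replacement gives conditional variance at most $|\mathcal I|$.

When $|O|\le5kj$ and $|\mathcal I|\le2j^{-2}$, the conditional mean of $\Xi$ is at most $20/j$ and its variance is at most $2/j^2$. Chebyshev's inequality gives

$$\mathbb P\{|\mathcal I|\le2j^{-2},\ \Xi>25/j\}\le0.1+0.08. \tag{15}$$

**Under the Gaussian target.** Put $u=jR/(n\sigma)$. The bound $\Phi(-z-u)\le e^{-zu}\Phi(-z)$ gives

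$$\mathbb E\Xi\ge\tfrac12j^{-2}(1-e^{-zu}).$$

The mean of $|\mathcal I|$ and the variances of $|\mathcal I|$ and $\Xi$ are at most $j^{-2}$. Thus, with probability at least $0.9$,

$$|\mathcal I|\le2j^{-2},\qquad \Xi\ge\tfrac12j^{-2}(1-e^{-zu})-4/j.$$

The two joint laws of $(S,Y)$ are within total variation $1/4$. Comparison with (15) therefore forces $1-e^{-zu}\le58j\le1/2$. It follows that $zu\le116j$, that is,

$$\sigma\ge\frac{zR}{116n}\ge\frac{cR\sqrt{\log n}}n.$$

This completes the proof of Theorem 4.1. □

## D Dependent observations and cubic inference

We use two standard consequences of absolute regularity (Berbee, 1979). First, the joint law of $m$ blocks separated by lag $g$ is within $(m-1)\beta(g)$ of the product of their laws. Second, an observation at lag $k$ from the past has a copy that is independent of that past and differs from it with probability at most $\beta(k)$.

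### D.1 Block averages

*Proof of Theorem 5.1.* Replace all blocks by independent copies, at cost at most $n\beta(g)$. The number $N$ of blocks per window satisfies

$$N\ge\epsilon w/(6g),\qquad \ell N\ge(1-2\epsilon)w.$$

Put $V'=(1+\epsilon)V/\ell$. Since $(1+\epsilon)^2/(1-2\epsilon)\le1+9\epsilon$, condition (10) implies (6) with parameters $N,V'$. The assumption on $w$ gives the required lower bound on $N$. Applying (7) in each window proves the first claim.

For the second claim, we may assume $\kappa_j^2\le\epsilon V/\ell$ for every $j$, since otherwise (11) exceeds one. The block averages in window $j$ then have second moment at most $V'I$ about $\theta_j$, and $\Delta\le\kappa_j$. As $\sigma^2N\ge V/\ell$, the last term of (7) is at most $C\epsilon^{-1}\kappa_j\sqrt{g/V}$. Add the probability $\delta$ of $\widehat\sigma_j\ne\sigma$ and sum over the independent windows. □

### D.2 The Gaussian tensor

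*Proof of Theorem 5.2.* Replace the three stretches $[1,h]$, $(2h,n-2h]$ and $(n-h,n]$ by independent copies. This costs at most $2\beta(h)\le\delta$. The difference sequence has mean $D$, norm at most $Cp^{3/2}$ and mixing coefficients at most $2\beta(k)$. Since $2h\beta(g)\le\delta$, the first part of Theorem 5.1 proves conclusion 1.

For the covariance bound we follow Lemma 5.1 of Anonymous (2027). Every polynomial $Q$ of degree at most three satisfies $\|Q\|_{L^4(\mu)}\le3^{3/2}\|Q\|_{L^2(\mu)}$. This is their Lemma G.1, a consequence of spherical hypercontractivity (Montanaro, 2012). For a fixed unit tensor $G$, the centered variables

$$\xi_i=\langle H_3(Z_i)-\mathbb EH_3(Z_i),G\rangle$$

therefore satisfy $\|\xi_i\|_4\le CL^{1/4}$. Coupling and Hölder's inequality, with exponents $(4,4,2)$ and $(2,4,4)$, give

$$|\mathbb E\xi_i\xi_{i+k}|\le C\sqrt{L\beta(k)},\qquad \|\mathbb E[\xi_{i+k}\mid Z_1,\dots,Z_i]\|_2\le C\{L\beta(k)\}^{1/4}. \tag{16}$$

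The first bound is summable, so the covariance condition of Theorem 5.1 holds with $V$ depending only on $L,B_0,\gamma$. Outside an event of total probability $4\delta$, we may now take $\widehat\sigma=\sigma$ and $Y=D+\sigma W$, independently of the middle stretch.

The statistic $\|Y\|_F^2/\sigma^2$ has mean $p^3+\kappa^2/\sigma^2$ and variance $2p^3+4\kappa^2/\sigma^2$. Chebyshev's inequality proves conclusion 2.

### D.3 The retained jump

Add and subtract an independent Gaussian tensor with entry variance $\sigma^2$. This splits $Y$ into independent tensors

$$Y'=D+\sqrt2\sigma W',\qquad Y''=D+\sqrt2\sigma W''.$$

Let $P$ project onto the leading $r$ left singular vectors of $Y'_{(1)}$. Define $\widehat D$ by normalizing $P^{\otimes3}Y''$.

The singular values of a standard Gaussian $k\times m$ matrix, $k\le m$, lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this to $W'_{(1)}$ and to its restriction to the row space of $D_{(1)}$. With probability at least $1-\delta/2$,

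$$e:=\big\|Y'_{(1)}Y'^{\top}_{(1)}-D_{(1)}D_{(1)}^\top-2\sigma^2p^2I\big\|\le C_\delta(\sigma^2p^{3/2}+\sigma\kappa\sqrt p).$$

Optimality of $P$ gives $\|(I-P)D_{(1)}\|_F^2\le\tau_r(D)^2+2re$. Since $D$ is symmetric, projecting all three modes loses at most three times this amount. Independence gives $\|P^{\otimes3}W''\|_F^2\le C_\delta r^3$ with probability at least $1-\delta/2$. Therefore

$$\|P^{\otimes3}Y''-D\|_F^2\le3\tau_r(D)^2+6re+C_\delta\sigma^2r^3\le\kappa^2/2.$$

The last step uses $r\le\sqrt p$ and the signal condition. The angle between $\widehat D$ and $D$ is thus at most $45$ degrees, so $\kappa_0:=\langle D,\widehat D\rangle\ge\kappa/\sqrt2$.

### D.4 Refinement on consecutive observations

Condition on $\widehat D$ and project the middle stretch onto it. Let $\widehat c$ be the midpoint of the projected averages over $(2h,3h]$ and $(n-3h,n-2h]$. Choose

$$\widehat\eta\in\arg\min_{3h\le t\le n-3h}\ \sum_{i=3h+1}^t\{\langle H_3(Z_i),\widehat D\rangle-\widehat c\}.$$

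Take $G=\widehat D$ in (16). Following McLeish (1975), write $\xi_i=\sum_{k\ge0}(\mathbb E_{i-k}-\mathbb E_{i-k-1})\xi_i$, where $\mathbb E_t$ conditions on the middle observations through time $t$. For fixed $k$, these terms are martingale differences in $i$. Their $L^2$ norms are summable in $k$ by (16). Doob's inequality gives, for every admissible $t$ and $m$,

$$\mathbb E\max_{l\le m}\Big|\sum_{i=t+1}^{t+l}\xi_i\Big|^2\le C'm. \tag{17}$$

Backward sums are differences of forward sums and obey the same bound with a larger constant.

By (17), $\widehat c$ is within $\kappa_0/4$ of the true midpoint, except with probability $C'/(h\kappa_0^2)$. This is at most $\delta$ by the signal condition and (12).

On that event, $|\widehat\eta-\eta|=l>0$ forces the centered sum between the two locations to have magnitude at least $l\kappa_0/4$. Apply (17) to the shells $2^ku\le l<2^{k+1}u$ on each side of $\eta$. Their probabilities sum to at most $C'/(u\kappa_0^2)$. Taking $u=C''/\kappa^2$ makes this at most $\delta$. The total failure probability is at most $7\delta$, which proves conclusion 3. □
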